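# How Much Can Semidefinite Regularizers Gain over Dictionary Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, O'Reilly, Soh and Chandrasekaran score a regularizer on $\mathbb R^d$ by its expected value on a data source, after its unit ball is scaled to volume one. They consider two tractable families: dictionary regularizers, whose unit balls are polytopes with $T$ vertices, and semidefinite regularizers, whose unit balls are linear images of the $q\times q$ nuclear norm ball. We bound how much the second family can gain over the first, and we show that the bound is attained up to logarithmic factors.

If $q^C\le T\le e^d$, where $C$ is an absolute constant, then every semidefinite unit ball lies in a polytope with at most $T$ vertices whose volume radius is larger by a factor $O(\sqrt{\log q}\,(d/\log T)^{1/4})$. Hence no source allows a larger gain. Conversely, for every $d<T\le e^d$, a random linear image of rank-one matrices of order $q=O(\sqrt{d\log T})$ is a source with gain $\Omega((d/\log T)^{1/4}/\log d)$. For general convex regularizers the exponent is $1/2$. Using a recent lemma of Kothari and Lin, we extend the upper bound to all convex bodies with a semidefinite lift of size $q$, with $\log^{5/2}d$ in place of $\sqrt{\log q}$, provided that $q^{C\log d}\le T\le e^d$.

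**2020 AMS Mathematics Subject Classification:** 52, 62, 90

## 1 Introduction

A regularizer that is learned from data must come from a family over which one can optimize. Dictionary learning produces polyhedral regularizers, which are evaluated by linear programming. Its semidefinite counterpart [23] replaces sparse vectors by low-rank matrices, and gives a richer family at a higher computational price. It is natural to ask how much this price can buy.

Leong, O'Reilly, Soh and Chandrasekaran [15] provide a criterion that makes the question precise. They identify the best star body regularizer for a source, and they prove generalization bounds for both families above. They leave open how much is lost when a computational model, such as a dictionary, is imposed on the regularizer. In this paper we address the following questions. How much can any source gain when dictionaries are replaced by semidefinite regularizers? Which sources gain the most? Does the answer change if arbitrary semidefinite programs are allowed?

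### 1.1 Comparing Families of Regularizers by Maximum Likelihood

A *source* is a distribution $P$ on $\mathbb R^d$ with a finite, nonzero first absolute moment. For a star body $K$ with gauge $\|\cdot\|_K$, put

$$
v(K):=\operatorname{vol}_d(K)^{1/d},\qquad \Phi(K;P):=v(K)\,\mathbb E_P\|x\|_K .
$$

The risk $\Phi(K;P)$ is the objective of [15] evaluated at the unit-volume dilate of $K$. Once the dilation is optimized, the negative log-likelihood of the Gibbs density proportional to $e^{-\|x\|_K}$ equals $d\log\Phi(K;P)$ plus a constant that depends only on $d$. For a family $\mathfrak C$ we write $\Phi(\mathfrak C;P):=\inf_{K\in\mathfrak C}\Phi(K;P)$.

We consider three families of convex bodies, all with the origin in their interior.

- $\mathcal P_T$ consists of the polytopes with at most $T$ vertices. Its symmetric members are the linear images of $\ell_1$-balls that arise in dictionary learning [15, Section 6.4].
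- $\mathcal N_q$ consists of the bodies $\mathcal L(\mathcal B_{S_1})$, where $\mathcal B_{S_1}\subset\mathbb R^{q\times q}$ is the nuclear norm ball and $\mathcal L$ is a linear map onto $\mathbb R^d$. These give the semidefinite regularizers of [23] and [15, Section 6.5].
- $\mathcal R_q$ consists of the bodies with a semidefinite lift of size $q$, that is, the linear images of affine sections of the cone of $q\times q$ positive semidefinite matrices. It satisfies $\mathcal N_q\subset\mathcal R_{2q}$.

Let $\Delta(d,q,T)$ be the least number such that

$$
\Phi(\mathcal P_T;P)\le\Delta(d,q,T)\,\Phi(\mathcal N_q;P)\quad\text{for every source }P .
$$

### 1.2 Our Contributions

Our main result is that, whenever $q\ge 13\sqrt{d\log T}$ and $q^C\le T\le e^d$,

$$
\frac{c}{\log d}\Big(\frac d{\log T}\Big)^{1/4}\ \le\ \Delta(d,q,T)\ \le\ C\sqrt{\log q}\,\Big(\frac d{\log T}\Big)^{1/4}. \tag{1}
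$$

Here $c,C>0$ are absolute constants. For instance, with $q=13d$ the estimate covers all dictionary sizes from a fixed power of $d$ up to $e^d$.

In Section 3 we prove the upper bound (Theorem 1), which needs only $q^C\le T\le e^d$. It is a lower bound on the risk of every semidefinite regularizer in terms of the risk of the best dictionary. The dictionary is built from the regularizer alone, so it works for all sources simultaneously.

In Section 4 we construct the source that gives the lower bound (Theorem 2). We also record that the exponent becomes $1/2$ if all convex regularizers may compete. Thus, in the range of (1), the largest gain in log-likelihood is $\frac d4\log(d/\log T)+O(d\log\log q)$. To leading order this is half of the largest gain available to convex regularizers.

In Section 5 we extend the upper bound to $\mathcal R_q$ (Theorem 3). There the logarithmic factor is $\log^{5/2}d$ if $q^{C\log d}\le T\le e^d$. If only $T\ge q^{C/\eta}$, we lose a further factor $d^\eta$. This is the one section that depends on the recent preprint [11].

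### 1.3 Related Work

#### 1.3.1 Optimal and Learned Regularizers

The criterion of [15] has since been studied under convexity constraints and distributional uncertainty [16], and through gradient flows on convex bodies [18]. Soh and Chandrasekaran [23] give an algorithm for learning regularizers in $\mathcal N_q$, and analyze it for data that are linear images of low-rank matrices. Our extremal source has this form. We know of no earlier sharp comparison of $\mathcal N_q$ with $\mathcal P_T$ over all sources.

#### 1.3.2 Approximation by Polytopes

Barvinok [4] showed that, for $T\ge d^C$, every symmetric convex body is approximated by a polytope with $T$ vertices within a factor $(d/\log T)^{1/2}$, up to a logarithmic term. To our knowledge this was the best available upper bound on $\Delta$. We replace it by its square root.

The closest lower bound is due to Fawzi [7]. He proved that a polytope that contains the $n\times n$ density matrices and has at most twice their Gaussian width has extension complexity $\exp(\Omega(n^{1/3}))$. For polytopes of polynomial size, his argument gives a gap in width of order $\sqrt n\asymp d^{1/4}$, up to logarithms. So the exponent $1/4$ was known to occur in one example. What is new here is that no body with a small semidefinite description does worse, together with the dependence on $T$. The density matrices and the nuclear norm ball cannot exhibit that dependence, since $\exp(O(\sqrt d))$ vertices approximate them within a constant factor.

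Other gaps between linear and semidefinite programs appear in [6]. Lower bounds on the size of semidefinite programs for combinatorial problems are proved in [14, 11, 21].

#### 1.3.3 Origins of the Techniques

Lemma 2 uses the "pretty good measurement" of quantum information theory [10]. It combines a Cauchy–Schwarz step in the style of Barnum and Knill [3] with a dimension bound in the style of Nayak [19]. Lemma 3 is a matrix form of Lewis's position [17].

The comparison of a source with a Gaussian vector in Section 4 follows Bourgain's treatment of subgaussian bodies [5]. Nearly flat random subspaces of matrices are familiar from Dvoretzky's theorem [1].

Section 5 rests on the factorization lemma of Kothari and Lin [11]. It tests the factors against truncated likelihood ratios, as in the low-degree method [12]. Pelleriti and Pokutta [21] use a related truncated kernel.

## 2 Preliminaries

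We collect here the standard facts that we need. See [2, 22] for convex geometry and [1, 25] for Gaussian processes.

### 2.1 Gaussian Width and Volume

For a bounded set $X\subset\mathbb R^d$, let $h_X(y):=\sup_{x\in X}\langle x,y\rangle$ and $w(X):=\mathbb E\,h_X(g)$, where $g$ is a standard Gaussian vector. The Euclidean ball satisfies $v(B^d)\asymp d^{-1/2}$.

For a convex body $K$, the inequalities of Urysohn and of Rogers and Shephard give

$$
v(K)\le C\,w(K)/d,\qquad v(K-K)\le 4\,v(K). \tag{2}
$$

The $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier, applied to $K-K$, gives a positive definite matrix $A$ with

$$
\det A=1,\qquad w(AK)\le C\,d\log d\cdot v(K). \tag{3}
$$

We also use the following Gaussian estimates.

- *Sudakov minoration.* An $\varepsilon$-separated subset of $X$ has at most $\exp(Cw(X)^2/\varepsilon^2)$ points.
- *Sudakov–Fernique comparison.* If one centered Gaussian process has smaller $L^2$ increments than another, then it has a smaller expected supremum.
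- *Concentration.* If $f$ is $L$-Lipschitz, then $\Pr\{f(g)\ge\mathbb Ef(g)+u\}\le e^{-u^2/(2L^2)}$. For $n$ such functions, $\mathbb E\max_i f_i(g)\le\max_i\mathbb Ef_i(g)+L\sqrt{2\log n}$.
- *Matrix series* [24]. If $M_j$ are symmetric $n\times n$ matrices with $\sum_jM_j^2\preceq I$, then $\mathbb E\lambda_{\max}(\sum_jg_jM_j)\le\sqrt{2\log n}$.

### 2.2 Notation

We assume $d\ge3$. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line, while numbered constants stay fixed. If $\mathcal N_q$ or $\mathcal R_q$ contains a body in $\mathbb R^d$, then $d\le q^2$.

## 3 Dictionaries That Compete with a Semidefinite Regularizer

This section is devoted to the following result.

**Theorem 1.** *Let $K\in\mathcal N_q$ and $q^C\le T\le e^d$. There is a symmetric polytope $Q\in\mathcal P_T$ such that $K\subset Q$ and*

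$$
v(Q)\le C\sqrt{\log q}\,\Big(\frac d{\log T}\Big)^{1/4}v(K).
$$

*Consequently $\Phi(Q;P)\le C\sqrt{\log q}\,(d/\log T)^{1/4}\,\Phi(K;P)$ for every source $P$.*

The idea is that a body in $\mathcal N_q$ cannot extend far in many nearly orthogonal directions. A maximal family of such directions is therefore small, and it can serve as a dictionary. Section 3.1 turns a bound on these families into a polytope. Section 3.2 gives the inequality behind the bound, and Section 3.3 completes the proof.

### 3.1 From Packings to Polytopes

For a symmetric convex body $K$ and $\kappa\ge1$, put $K_\kappa:=K\cap\kappa^{-1/2}B^d$.

**Definition.** Let $0<\alpha\le1/4$. We say that $K$ has the *$(\kappa,\alpha,m_0)$ packing property* if the following holds for every $s\in[d^{-1/2},\kappa^{-1/2}]$. Whenever unit vectors $y_1,\dots,y_m$ satisfy

$$
h_{K_\kappa}(y_i)\ge s\quad\text{for all }i,\qquad |\langle y_i,y_l\rangle|\le\alpha\kappa s^2\quad\text{for all }i\ne l, \tag{4}
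$$

we have $m\le m_0$.

**Lemma 1.** *There is a constant $C_1\ge1$ such that the following holds. Suppose that $K$ has the $(\kappa,\alpha,m_0)$ packing property and that*

$$
\max\{\kappa,\ \kappa\,w(K)^2,\ \log m_0,\ \log d\}\le k\le d .
$$

*Then $K$ lies in a symmetric polytope $Q$ with at most $e^{C_1k}$ vertices and*

$$
w(Q)\le w(K)+C\,\frac{(dk)^{1/4}}{\sqrt{\alpha\kappa}} .
$$

*Proof.* Let $X$ be a maximal $\kappa^{-1/2}$-separated subset of $K$. Sudakov minoration gives $|X|\le e^{Ck}$. Each point of $K$ differs from a point of $X$ by an element of $2K\cap\kappa^{-1/2}B^d$, so

$$
K\subset X+2K_\kappa . \tag{5}
$$

We cover $K_\kappa$ using two kinds of atoms.

The first kind does not depend on $K$. Split the coordinates into at most $2d/k$ blocks of size at most $\lceil k\rceil$. Take a $\frac12$-net with at most $5^{k+1}$ points in the unit sphere of each block, and let $\Theta_0$ be the union of these nets. A unit vector $y$ has norm at least $\sqrt{k/(2d)}$ on some block. The nearest net point captures at least $7/8$ of this norm, so

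$$
h_{\Theta_0}(y)\ge\tfrac12\sqrt{k/d}. \tag{6}
$$

For the second kind, consider the scales $s=2^jd^{-1/2}\le\kappa^{-1/2}$ with integer $j\ge0$. There are at most $d$ of them. For each scale let $\Theta_s$ be a maximal family satisfying (4), so that $|\Theta_s|\le m_0$. By maximality, every unit vector $y$ with $h_{K_\kappa}(y)\ge s$ has $|\langle\theta,y\rangle|\ge\alpha\kappa s^2$ for some $\theta\in\Theta_s$.

Let $\Theta$ consist of all these atoms and their negatives. Then $|\Theta|\le e^{Ck}$. We claim that

$$
K_\kappa\subset R\operatorname{conv}\Theta,\qquad R:=3\,(d/k)^{1/4}(\alpha\kappa)^{-1/2}. \tag{7}
$$

Fix a unit vector $y$. If $h_{K_\kappa}(y)\ge d^{-1/2}$, choose the scale with $s\le h_{K_\kappa}(y)<2s$. A maximum of two numbers is at least their geometric mean, so

$$
h_\Theta(y)\ge\max\Big\{\alpha\kappa s^2,\ \tfrac12\sqrt{k/d}\Big\}\ge s\sqrt{\alpha\kappa/2}\,(k/d)^{1/4}\ge\frac{2s}R .
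$$

If $h_{K_\kappa}(y)<d^{-1/2}$, then (6) and $\alpha\kappa\le\sqrt{kd}$ give

$$
R\,h_\Theta(y)\ge\tfrac32\,d^{-1/2}(kd)^{1/4}(\alpha\kappa)^{-1/2}\ge d^{-1/2}.
$$

In both cases $h_{K_\kappa}(y)\le R\,h_\Theta(y)$, which proves (7).

Set $Q:=\operatorname{conv}(X\cup-X)+2R\operatorname{conv}\Theta$. It contains $K$ by (5) and (7), and it has at most $2|X||\Theta|\le e^{C_1k}$ vertices. Finally, $w(Q)\le w(K)+2R\sqrt{2\log|\Theta|}$, which gives the stated bound. ∎

### 3.2 A Packing Inequality for Quadratic Forms

**Lemma 2.** *Let $H_1,\dots,H_d$ be symmetric $n\times n$ matrices. Let $\psi_1,\dots,\psi_m\in\mathbb R^n$ and $y_1,\dots,y_m\in\mathbb R^d$ be unit vectors, and let $s,b,\varepsilon>0$. Suppose that for all $i$ and all $l\neq i$,*

$$
\sum_jy_{ij}\langle\psi_i,H_j\psi_i\rangle\ge s,\qquad\sum_j|H_j\psi_i|^2\le b^2,\qquad\langle y_i,y_l\rangle\le\varepsilon .
$$

*Then $s^2/b^2\le\varepsilon+n/m$.*

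*Proof.* Let $S:=\sum_i\psi_i\psi_i^\top$, with negative powers taken on its range. Put

$$
\phi_i:=S^{-1/4}\psi_i,\qquad Y_j:=\sum_iy_{ij}\,\phi_i\phi_i^\top .
$$

Summing the first hypothesis over $i$ and applying Cauchy–Schwarz gives

$$
m^2s^2\le\Big(\sum_j\operatorname{tr}(Y_jS^{1/4}H_jS^{1/4})\Big)^2\le\sum_j\|Y_j\|_F^2\cdot\sum_j\|S^{1/4}H_jS^{1/4}\|_F^2 . \tag{8}
$$

For the second factor, we have

$$
\|S^{1/4}H_jS^{1/4}\|_F^2=\operatorname{tr}\big((S^{1/2}H_j)^2\big)\le\|S^{1/2}H_j\|_F^2=\sum_i|H_j\psi_i|^2 .
$$

So that factor is at most $mb^2$.

The first factor equals $\sum_{i,l}\langle y_i,y_l\rangle\,p_{il}$, where $p_{il}:=\langle\psi_i,S^{-1/2}\psi_l\rangle^2\ge0$. These numbers satisfy

$$
\sum_lp_{il}=\psi_i^\top S^{-1/2}SS^{-1/2}\psi_i=1,\qquad\sum_ip_{ii}\le\sum_i|S^{-1/2}\psi_i|^2=\operatorname{rank}S\le n .
$$

Hence the first factor is at most $\varepsilon m+n$. Substituting both bounds in (8) proves the lemma. ∎

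### 3.3 Proof of Theorem 1

Write $K=\mathcal L(\mathcal B_{S_1})$, and define the symmetric $2q\times2q$ matrices

$$
M_j:=\begin{pmatrix}0&\mathcal L^*e_j\\(\mathcal L^*e_j)^\top&0\end{pmatrix},\qquad M(y):=\sum_jy_jM_j .
$$

Then $h_K(y)=\|\mathcal L^*y\|_{\rm op}=\lambda_{\max}(M(y))=\|M(y)\|_{\rm op}$. Comparing support functions shows that

$$
K=\big\{(\operatorname{tr}XM_j)_{j\le d}\ :\ X\succeq0,\ \operatorname{tr}X=1\big\}. \tag{9}
$$

Theorem 1 is invariant under invertible linear maps, so we may choose a convenient position.

**Lemma 3.** *After an invertible linear map is applied to $K$, we have $\sum_jM_j^2\preceq I$ and $d^{-1/2}B^d\subset K$.*

*Proof.* Maximize $\log\det S$ over positive definite $d\times d$ matrices $S$ subject to $\sum_{i,j}S_{ij}M_iM_j\preceq I$. The $M_j$ are linearly independent, so taking traces shows that the feasible set is bounded. Thus the maximum is attained.

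Write the maximizer as $A^\top A$. Replacing $K$ by $AK$ replaces $M_l$ by $\sum_jA_{lj}M_j$, after which the maximizer is $S=I$. In particular $\sum_jM_j^2\preceq I$.

The problem is convex and strictly feasible. Its optimality conditions give a matrix $W\succeq0$ with

$$
\operatorname{tr}(WM_iM_j)=\delta_{ij},\qquad\operatorname{tr}W=\operatorname{tr}\Big(W\sum_jM_j^2\Big)=d .
$$

Therefore $|y|^2=\operatorname{tr}(WM(y)^2)\le d\,h_K(y)^2$ for every $y$. ∎

In this position, the matrix series bound and the inclusion of the ball give

$$
w(K)\le\sqrt{2\log(2q)}\le2\sqrt{\log q},\qquad v(K)\ge c/d . \tag{10}
$$

**Lemma 4.** *In the position of Lemma 3, $K$ has the $(\kappa,\frac14,4d(2q)^{2\kappa})$ packing property for every integer $\kappa\ge1$.*

*Proof.* Let $y_1,\dots,y_m$ satisfy (4) with $\alpha=1/4$. Choose $x_i\in K_\kappa$ with $\langle x_i,y_i\rangle\ge s$, and let $X_i$ represent $x_i$ as in (9).

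Regard $X_i^{1/2}$ as a unit vector in the Euclidean space $\mathbb R^{2q\times2q}$. Left multiplication by $M_j$ is a symmetric operator on this space. In its $\kappa$-th tensor power, which has dimension $n=(2q)^{2\kappa}$, put

$$
\psi_i:=(X_i^{1/2})^{\otimes\kappa},\qquad H_j:=\frac1\kappa\sum_{a=1}^\kappa M_j^{(a)},
$$

where $M_j^{(a)}$ acts on the $a$-th factor. Then $\langle\psi_i,H_j\psi_i\rangle=x_{ij}$. Expanding the square gives

$$
\sum_j|H_j\psi_i|^2=\frac1\kappa\operatorname{tr}\Big(X_i\sum_jM_j^2\Big)+\Big(1-\frac1\kappa\Big)|x_i|^2\le\frac2\kappa .
$$

Lemma 2 now yields $\kappa s^2/2\le\kappa s^2/4+n/m$. Since $s^2\ge1/d$, we obtain $m\le4dn$. ∎

*Proof of Theorem 1.* Put $K$ in the position of Lemma 3, and set

$$
k:=\frac{\log T}{C_1},\qquad\kappa:=\Big\lfloor\frac k{8\log q}\Big\rfloor .
$$

If $T\ge q^{8C_1}$, then $\kappa\ge1$ and $\kappa\ge k/(16\log q)$. Because $d\le q^2$, the bound $m_0$ of Lemma 4 satisfies $\log m_0\le8\kappa\log q\le k$. The other hypotheses of Lemma 1 follow from (10) and $T\le e^d$.

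We obtain a symmetric polytope $Q\supset K$ with at most $T$ vertices and

$$
w(Q)\le2\sqrt{\log q}+C(dk)^{1/4}\sqrt{\frac{\log q}k}\le C\sqrt{\log q}\,\Big(\frac d{\log T}\Big)^{1/4}.
$$

By (2) and (10), $v(Q)/v(K)\le C\,w(Q)$. The statement about sources follows because $\|\cdot\|_Q\le\|\cdot\|_K$. ∎

**Remark on the notion of approximation.** The polytope $Q$ need not lie in a small dilate of $K$. The Euclidean ball belongs to $\mathcal N_d$, and its Banach–Mazur distance to any symmetric polytope with $T$ vertices is at least $c\sqrt{d/\log T}$. The exponent $1/4$ is thus a feature of the volume normalization in [15].

**Remark on nonconvex regularizers.** Unions of a few convex bodies are proposed in [15] as a nonconvex extension of dictionary learning. Suppose that $K$ is a union of $L$ members of $\mathcal N_q$. Applying Theorem 1 to each piece gives a union of $L$ members of $\mathcal P_T$ that contains $K$. Its volume is at most $L$ times that of its largest piece, so the same bound holds with an additional factor $L^{1/d}$.

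## 4 A Source That Attains the Bound

We now show that the exponent in Theorem 1 cannot be lowered, whatever the size of the dictionary.

**Theorem 2.** *Let $d<T\le e^d$ and $q:=\lceil12\sqrt{d\log T}\rceil$. There are a source $P$ and a body $K\in\mathcal N_q$ such that*

$$
\Phi(\mathcal P_T;P)\ge\frac c{\log d}\Big(\frac d{\log T}\Big)^{1/4}\Phi(K;P).
$$

*Moreover, every $Q\in\mathcal P_T$ that contains $K$ satisfies $w(Q)\ge c\,(d/\log T)^{1/4}\,w(K)$.*

The families $\mathcal N_q$ increase with $q$, so Theorems 1 and 2 together prove (1).

A rank-one matrix can be told apart from noise by a linear test of low rank. We remove all such tests by projecting onto a random subspace of matrices. The resulting source looks Gaussian to any $T$ linear tests, but it retains its semidefinite structure.

### 4.1 The Construction

Put $k:=\log T$, so that $1\le k\le d$ and $12\sqrt{dk}\le q\le13\sqrt{dk}$. For matrices $G_1,\dots,G_d\in\mathbb R^{q\times q}$, write $G(\theta):=\sum_j\theta_jG_j$.

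**Lemma 5.** *The matrices $G_j$ can be chosen so that, for all unit vectors $\theta$,*

$$
\frac q2\le\|G(\theta)\|_F\le2q,\qquad\|G(\theta)\|_{\rm op}\le27\sqrt d,
$$

*and so that $\mathbb E_g\|G(g)\|_{\rm op}\le6\sqrt{dq}$.*

*Proof.* Take independent standard Gaussian entries. The singular values of a $q^2\times d$ Gaussian matrix lie within $\sqrt d+u$ of $q$, except with probability $2e^{-u^2/2}$. With $u=q/4\ge3$, the first condition fails with probability less than $0.03$.

For the second condition, consider the process $a^\top G(\theta)b$ indexed by unit vectors $\theta,a,b$. Compare it with $\langle g,\theta\rangle+\langle g',a\rangle+\langle g'',b\rangle$, where $g,g',g''$ are independent. The increments of the first process are smaller, because $1-t_1t_2t_3\le\sum_i(1-t_i)$ for $t_i\in[-1,1]$. Hence

$$
\mathbb E\sup_{|\theta|=1}\|G(\theta)\|_{\rm op}\le\sqrt d+2\sqrt q\le9\sqrt d .
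$$

Also $\mathbb E_G\mathbb E_g\|G(g)\|_{\rm op}\le2\sqrt q\,\mathbb E|g|\le2\sqrt{dq}$. By Markov's inequality, each of the last two conditions fails with probability at most $1/3$. So all three hold with positive probability. ∎

Fix such matrices. The map $\mathcal L(Z):=(\langle G_j,Z\rangle)_{j\le d}$ is onto. Let $K:=\mathcal L(\mathcal B_{S_1})$, and let $P$ be the law of

$$
x:=\frac1q\,\mathcal L(ab^\top),
$$

where $a,b$ are independent standard Gaussian vectors in $\mathbb R^q$. Then

$$
\mathbb E_P\|x\|_K\le\frac{\mathbb E|a||b|}q\le1,\qquad w(K)\le6\sqrt{dq}. \tag{11}
$$

By (2), it follows that

$$
\Phi(K;P)\le C\sqrt{q/d}\le C\,(k/d)^{1/4}. \tag{12}
$$

### 4.2 A Lower Bound for Every Dictionary

**Lemma 6.** *Every set $X\subset\mathbb R^d$ of at most $T$ points satisfies $\mathbb E_P\,h_X(x)\le7\,w(X)$.*

*Proof.* Given $b$, the process $\theta\mapsto\langle\theta,x\rangle=a^\top G(\theta)b/q$ is centered Gaussian. Its $L^2$ increments on $X$ are at most $\Lambda(b)|\theta-\theta'|$, where

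$$
\Lambda(b):=\max_e\frac{|G(e)b|}q
$$

and $e$ ranges over the at most $T^2$ normalized differences of points of $X$. By Sudakov–Fernique, $\mathbb E_a\,h_X(x)\le\Lambda(b)\,w(X)$.

By Lemma 5, each function $b\mapsto|G(e)b|$ has mean at most $2q$ and is $27\sqrt d$-Lipschitz. Therefore $\mathbb E\Lambda(b)\le2+54\sqrt{dk}/q\le7$. ∎

*Proof of Theorem 2.* Let $Q\in\mathcal P_T$, and let $A$ be positive definite with $\det A=1$. We have

$$
|A^{1/2}x|^2=\langle x,Ax\rangle\le\|x\|_Q\,h_{AQ}(x).
$$

Take square roots, apply Cauchy–Schwarz, and use Lemma 6 for the vertices of $AQ$. This gives

$$
\big(\mathbb E_P|A^{1/2}x|\big)^2\le7\,w(AQ)\,\mathbb E_P\|x\|_Q . \tag{13}
$$

A centered Gaussian vector $Z$ satisfies $\mathbb E|Z|\ge\sqrt{2/\pi}\,(\mathbb E|Z|^2)^{1/2}$. We apply this first in $a$. The result is a Euclidean seminorm of $b$, so we may apply it again in $b$. Moreover, $\mathbb E_P\langle x,\theta\rangle^2=\|G(\theta)\|_F^2/q^2\ge|\theta|^2/4$. Hence

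$$
\big(\mathbb E_P|A^{1/2}x|\big)^2\ge\frac4{\pi^2}\,\mathbb E_P|A^{1/2}x|^2\ge\frac{\operatorname{tr}A}{\pi^2}\ge\frac d{\pi^2}.
$$

Together with (13), this shows that

$$
w(AQ)\,\mathbb E_P\|x\|_Q\ge cd . \tag{14}
$$

Choosing $A$ as in (3) for the body $Q$ gives $\Phi(Q;P)\ge c/\log d$. Comparison with (12) proves the first claim.

If $Q\supset K$, then $\mathbb E_P\|x\|_Q\le1$. So (14) with $A=I$ gives $w(Q)\ge cd$, and the second claim follows from (11). ∎

**Remark on densities.** The source can be given a smooth positive density by adding independent Gaussian noise of small variance. By Jensen's inequality, this does not decrease $\Phi(Q;P)$ for any convex $Q$. It changes $\Phi(K;P)$ by an arbitrarily small amount.

### 4.3 Comparison with General Convex Regularizers

The following estimate is probably folklore. It shows that the exponent $1/4$ comes from the semidefinite structure. Barvinok's theorem [4] and (2) give a matching upper bound, up to a logarithmic factor, for $T\ge d^C$.

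**Proposition 1.** *For $d<T\le e^d$ there are a source $P$ and a convex body $K$ with $\Phi(\mathcal P_T;P)\ge c\,(d/\log T)^{1/2}\,\Phi(K;P)$.*

*Proof.* Polytopes with at most $T$ vertices form a class of VC dimension $O(d^2T\log T)$ [13]. By the Vapnik–Chervonenkis theorem, there is an empirical measure $P$ on at most $T^C$ points of $B^d$ that agrees within $1/4$ with the uniform measure on $B^d$ on every such polytope.

Scale $Q\in\mathcal P_T$ so that $\mathbb E_P\|x\|_Q=1/2$. Then $P(Q)\ge1/2$, so $\operatorname{vol}_d(Q)\ge\operatorname{vol}_d(B^d)/4$. Thus $\Phi(Q;P)\ge c/\sqrt d$.

Let $K$ be the symmetric convex hull of the support of $P$ and the coordinate vectors. Then $\mathbb E_P\|x\|_K\le1$ and $w(K)\le C\sqrt{\log T}$. By (2), $\Phi(K;P)\le C\sqrt{\log T}/d$. ∎

## 5 Extension to General Semidefinite Lifts

A general lift may impose linear constraints on the matrix $X$ in (9). Then $h_K$ is no longer the top eigenvalue of a linear pencil, and the proof of Lemma 4 does not apply. We show that the exponent is nevertheless the same.

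**Theorem 3.** *Let $K\in\mathcal R_q$, let $1/\log d\le\eta\le1$, and let $q^{C/\eta}\le T\le e^d$. There is a symmetric polytope $Q\in\mathcal P_T$ such that $K\subset Q$ and*

$$
v(Q)\le C\,d^\eta\log^{5/2}d\,\Big(\frac d{\log T}\Big)^{1/4}v(K).
$$

*The same factor bounds $\Phi(Q;P)/\Phi(K;P)$ for every source $P$.*

For $\eta=1/\log d$, the factor $d^\eta$ equals $e$. For fixed $\eta$, a dictionary of polynomial size suffices. Section 5.1 states the results that we import, Section 5.2 proves the packing property, and Section 5.3 concludes.

### 5.1 Factorizations of Low Degree

For a matrix-valued function $F$ on $\{\pm1\}^n$, write $F=\sum_{S\subset[n]}\widehat F(S)\chi_S$. Let $F_{<p}$ and $F_{\ge p}$ be its parts of degree less than $p$ and at least $p$. The noise operator $U_\rho$ multiplies $\widehat F(S)$ by $\rho^{|S|}$. Norms and inner products of functions refer to the uniform measure.

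We use three known results.

**(A) Factorization** ([9] and [8, Corollary 6.8]). Let $L\in\mathcal R_N$ be symmetric. For finite families $x_i\in L$ and $z_l$ with $h_L(z_l)\le1$, there are $N\times N$ positive semidefinite matrices $A_i,F_l$ such that

$$
1-\langle x_i,z_l\rangle=\operatorname{tr}(A_iF_l),\qquad\|A_i\|_{\rm op}\le2N,\qquad\|F_l\|_{\rm op}\le1 .
$$

**(B) Hypercontractivity** ([20, Theorem 9.22]). A real polynomial $f$ of degree at most $D$ on the cube satisfies $\|f\|_2\le e^D\|f\|_1$.

**(C) Smoothing** (Kothari and Lin [11, Lemma 3.3], with noise parameter $1/2$). There is an absolute constant $C_0$ with the following property. Let $F$ map $\{\pm1\}^n$ to $N\times N$ positive semidefinite matrices of operator norm at most one, and let $p\ge2$ be an integer. Then there is a matrix-valued function $B$ with $N$ rows such that

$$
U_{1/2}F=BB^\top,\qquad\sum_S|S|^p\,\|\widehat B(S)\|_F^2\le N\,(C_0\,p\log^2p)^p .
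$$

Additional noise turns this moment bound into a tail bound. The orthogonal expansion in the next proof is also used in [11].

**Lemma 7.** *There is a constant $c_0>0$ such that the following holds. For $F$ and $p$ as in (C), $\tau\ge1$ and $\rho:=c_0/(\tau\log p)$, there is a matrix-valued function $\Psi$ with*

$$
U_\rho F=\Psi\Psi^\top,\qquad\mathbb E\|\Psi_{\ge p}\|_F^2\le N\tau^{-2p}.
$$

*Proof.* Take $c_0$ small enough that $\sigma:=2\rho<1$ and $4eC_0c_0^2\le1$. Let $\xi'$ be a $\sigma$-correlated copy of $\xi$, and write $\xi'_j=\sigma\xi_j+\sqrt{1-\sigma^2}\,\zeta_j$. Given $\xi$, the $\zeta_j$ are independent with mean zero and variance one.

With $B$ from (C), we have $B(\xi')=\sum_J\Psi_J(\xi)\prod_{j\in J}\zeta_j$, where

$$
\Psi_J:=(1-\sigma^2)^{|J|/2}\sum_{S\supset J}\sigma^{|S\setminus J|}\,\widehat B(S)\,\chi_{S\setminus J}.
$$

Hence $U_\rho F=U_\sigma(BB^\top)=\sum_J\Psi_J\Psi_J^\top$. Let $\Psi$ be the horizontal concatenation of the $\Psi_J$. By Parseval's identity,

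$$
\mathbb E\|\Psi_{\ge p}\|_F^2=\sum_S\|\widehat B(S)\|_F^2\,\Pr\{\operatorname{Bin}(|S|,\sigma^2)\ge p\}\le\frac{\sigma^{2p}}{p!}\sum_S|S|^p\|\widehat B(S)\|_F^2 .
$$

Since $p!\ge(p/e)^p$, this is at most $N(eC_0\sigma^2\log^2p)^p\le N\tau^{-2p}$. ∎

### 5.2 The Packing Property for Lifts

**Lemma 8.** *There is a constant $C_2\ge1$ such that the following holds. Let $K$ be a symmetric convex body with $w(K)\le1$. Suppose that $K_\kappa\in\mathcal R_N$, where $N\ge d$ and $15\log N\le\kappa\le d$. For $1/\log d\le\eta\le1$, the body $K$ has the $(\kappa,\alpha,m_0)$ packing property with*

$$
\alpha\ge\frac c{d^{2\eta}\log^2d},\qquad\log m_0\le\frac{C_2\kappa}\eta .
$$

*Proof.* The plan is to approximate each affine slack function by a nonnegative polynomial of low degree. The errors are small and lie in a space of small dimension. Each error must be large under a measure biased towards $y_i$, and this is impossible for too many nearly orthogonal directions.

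Put

$$
p:=\Big\lceil\frac\kappa{\eta\log d}\Big\rceil+1,\qquad\tau:=e^2d^\eta,\qquad\rho:=\frac{c_0}{\tau\log p},\qquad\alpha:=\frac{\rho^2}{144}.
$$

Then $2\le p\le2\kappa$ and $\tau^{-p}\le e^{-2p-\kappa}$, and $\alpha$ satisfies the stated bound. Let $y_1,\dots,y_m$ satisfy (4), and choose $x_i\in K_\kappa$ with $\langle x_i,y_i\rangle\ge s$.

*Step 1: nonnegative approximations.* For a large integer $n$ and $\xi\in\{\pm1\}^{d\times n}$, define $z(\xi)\in\mathbb R^d$ by $z_j:=n^{-1/2}\sum_a\xi_{ja}$. The function $h_{K_\kappa}$ is $\kappa^{-1/2}$-Lipschitz and has Gaussian mean at most one. By concentration and the central limit theorem, for all large $n$,

$$
\Pr\{h_{K_\kappa}(z)\ge6\}\le e^{-10\kappa}.
$$

Let $\bar z:=0$ on this event and $\bar z:=z$ otherwise. Since $\mathbb E\langle x_i,z\rangle^2=|x_i|^2\le1$, Cauchy–Schwarz gives

$$
\|\langle x_i,z-\bar z\rangle\|_1\le e^{-5\kappa}\le e^{-2p-\kappa}. \tag{15}
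$$

By (A), we can write $1-\langle x_i,\bar z(\xi)\rangle/6=\operatorname{tr}(A_iF(\xi))$. Let $\Psi$ be given by Lemma 7, and define

$$
f_i:=\|A_i^{1/2}\Psi_{<p}\|_F^2\ge0,\qquad r_i:=f_i-1+\frac\rho6\langle x_i,z\rangle .
$$

Without the truncation we would have

$$
\|A_i^{1/2}\Psi\|_F^2=1-\frac\rho6\langle x_i,z\rangle+\frac16\,U_\rho\langle x_i,z-\bar z\rangle .
$$

Since $\mathbb E\|\Psi\|_F^2\le N$, the truncation changes this function in $L^1$ by at most

$$
2\|A_i\|_{\rm op}\big(\mathbb E\|\Psi\|_F^2\cdot\mathbb E\|\Psi_{\ge p}\|_F^2\big)^{1/2}\le4N^2\tau^{-p}.
$$

The operator $U_\rho$ is a contraction in $L^1$, so (15) gives $\|r_i\|_1\le5N^2e^{-2p-\kappa}$. As $r_i$ has degree at most $2p$, (B) yields

$$
\|r_i\|_2\le\delta:=5N^2e^{-\kappa}. \tag{16}
$$

All the $r_i$ lie in the space $V$ spanned by the constant function, the coordinates of $z$, and the entries of $\Psi_{<p}\Psi_{<p}^\top$. Its dimension is at most $3N^2$.

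*Step 2: biased measures.* Put $\lambda:=12/(\rho s)\ge1$ and assume $n\ge\lambda^2$. The function

$$
\prod_{j,a}\big(1+\lambda y_{ij}\,\xi_{ja}/\sqrt n\big)
$$

is a probability density under which $z$ has mean $\lambda y_i$. Let $\nu_i$ be its part of degree at most $2p$. Integrating $f_i\ge0$ against the density gives

$$
0\le1-\frac{\rho\lambda}6\langle x_i,y_i\rangle+\langle r_i,\nu_i\rangle\le-1+\langle r_i,\nu_i\rangle .
$$

By (16), the orthogonal projection $\Pi$ onto $V$ therefore satisfies $\|\Pi\nu_i\|_2\ge1/\delta$.

*Step 3: counting.* The inner product $\langle\nu_i,\nu_l\rangle$ is the sum of the coefficients of $t^0,\dots,t^{2p}$ in $\prod_j(1+t\lambda^2y_{ij}y_{lj}/n)^n$. As $n\to\infty$, it tends to

$$
\sum_{a=0}^{2p}\frac{(\lambda^2\langle y_i,y_l\rangle)^a}{a!}.
$$

For $i\ne l$ we have $\lambda^2|\langle y_i,y_l\rangle|\le\lambda^2\alpha\kappa s^2=\kappa$. So, for large $n$, the Gram matrix of the $\nu_i$ has diagonal entries at most $6\lambda^{4p}$ and off-diagonal entries at most $2e^\kappa$ in absolute value. We bound its operator norm by its largest absolute row sum, and obtain

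$$
\frac m{\delta^2}\le\sum_i\|\Pi\nu_i\|_2^2\le(\dim V)\,\|(\langle\nu_i,\nu_l\rangle)_{i,l}\|_{\rm op}\le3N^2\big(6\lambda^{4p}+2me^\kappa\big).
$$

That is,

$$
m\le450N^6e^{-2\kappa}\lambda^{4p}+150N^6e^{-\kappa}m .
$$

Since $e^\kappa\ge N^{15}\ge300N^6$, it follows that $m\le\lambda^{4p}$.

Finally, $s\ge d^{-1/2}$ gives $\lambda\le d^C$. Also $p\log d\le\kappa/\eta+2\log d\le2\kappa/\eta$. Hence $\log m\le C_2\kappa/\eta$. ∎

### 5.3 Proof of Theorem 3

Since $0\in K$, the symmetric body $K-K$ contains $K$. It belongs to $\mathcal R_{2q}$, and $v(K-K)\le4v(K)$. We may therefore replace $K$ by $K-K$. By (3) and a dilation, we may also assume that

$$
w(K)=1,\qquad v(K)\ge\frac c{d\log d}.
$$

A Euclidean ball has a lift of size $d+1$. Hence $K_\kappa\in\mathcal R_N$ with $N:=2q+d+1\le q^4$.

Set $k:=(\log T)/C_1$ and $\kappa:=\eta k/C_2$. The assumptions $q^{C/\eta}\le T\le e^d$ ensure that $15\log N\le\kappa\le k\le d$. Lemma 8 gives the packing property with $\log m_0\le k$. Lemma 1 then gives a symmetric polytope $Q\supset K$ with at most $T$ vertices and

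$$
w(Q)\le1+C\,d^\eta\log d\,\frac{(dk)^{1/4}}{\sqrt{\eta k}}\le C\,d^\eta\log^{3/2}d\,\Big(\frac d{\log T}\Big)^{1/4}.
$$

The last step uses $\eta\ge1/\log d$. The bound on $v(Q)/v(K)$ follows from (2), and the bound on the risk follows from $K\subset Q$. ∎

## 6 Conclusion and Discussion

We compared dictionary and semidefinite regularizers under the maximum-likelihood criterion of [15]. In the range of (1), the largest advantage of the semidefinite family is $(d/\log T)^{1/4}$ up to logarithmic factors, and randomly projected rank-one matrices attain it. General semidefinite lifts have the same exponent once the dictionary has quasi-polynomial size in the size of the lift. Several questions remain.

**Logarithmic factors.** The two sides of (1) differ by a factor of order $\sqrt{\log q}\,\log d$. The factor $\log d$ enters only through (3), and it is absent from the width estimate in Theorem 2. We do not know whether either logarithm is needed, or whether $d^\eta$ can be removed from Theorem 3 for dictionaries of polynomial size.

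**Other notions of size.** The upper bounds use the most restrictive polyhedral model, in which vertices are counted. Theorem 2 is stated in the same model. It does not give a lower bound on the size of arbitrary linear programming formulations.

**Computing the dictionary.** The atoms in Lemma 1 come from maximal packings, and we give no efficient procedure for finding them. It would be useful to know whether a dictionary with the guarantee of Theorem 1 can be computed from $\mathcal L$, or learned from samples, in time polynomial in $T$.

## References

1. G. Aubrun and S. Szarek. *Alice and Bob Meet Banach.* American Mathematical Society, 2017.
2. S. Artstein-Avidan, A. Giannopoulos and V. Milman. *Asymptotic Geometric Analysis, Part I.* American Mathematical Society, 2015.
3. H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *J. Math. Phys.* 43, 2002.
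4. A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.
5. J. Bourgain. On the isotropy-constant problem for "PSI-2"-bodies. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 2003.
6. G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40, 2015.
7. H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.
8. H. Fawzi, J. Gouveia, P. Parrilo, R. Robinson and R. Thomas. Positive semidefinite rank. *Math. Program.* 153, 2015.
9. J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.
10. P. Hausladen and W. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Mod. Opt.* 41, 1994.
11. P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
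12. D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
13. A. Kupavskii. The VC-dimension of $k$-vertex $d$-polytopes. *Combinatorica* 40, 2020.
14. J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
15. O. Leong, E. O'Reilly, Y. S. Soh and V. Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597, 2022.
16. O. Leong, E. O'Reilly and Y. S. Soh. Optimal regularization under uncertainty: distributional robustness and convexity constraints. arXiv:2510.03464, 2025.
17. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
18. N. Metya, O. Leong and Y. S. Soh. Gradient flows over convex bodies for learning optimal regularizers. arXiv:2611.16142, 2026.
19. A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
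20. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
21. N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
22. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.
23. Y. S. Soh and V. Chandrasekaran. Learning semidefinite regularizers. *Found. Comput. Math.* 19, 2019.
24. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
25. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
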